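\documentclass[aps,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Cs}{C_{\rm stab}}
\newcommand{\Rh}{R_{\rm hash}}
\newcommand{\Rt}{R_{\rm thin}}
\newcommand{\Dd}{\Delta_{\rm deg}}
\newcommand{\Ds}{\Delta_{\rm syn}}
\newcommand{\svn}{S_{\rm vN}}

\begin{document}

\title{A capacity gap for stabilizer codes under depolarizing noise on large qudits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under depolarizing noise, Haar-random codes and random stabilizer codes have the same threshold. We ask whether any code can do better than the \emph{best} stabilizer code, and prove that one can when the noise is strong and the qudits are large. Let each qudit of dimension $q$ be replaced by the maximally mixed state with probability $\gamma$. For every $\gamma$ between $\gamma_0\approx0.318$ and $1/2$, outside an explicit discrete set, and for every sufficiently large $q$, a Haar-random code that uses only a fraction of the levels of each qudit exceeds the rate of all stabilizer codes by a constant. Stabilizer codes therefore do not attain the quantum capacity of this channel. The bound allows arbitrary degeneracy and arbitrary decoders, and for $q=2^m$ it covers all qubit stabilizer codes on blocks of $m$ qubits. For prime $q\to\infty$ we show that the best stabilizer rate is the hashing rate, up to a vanishing error, at every $\gamma<1/2$. The limiting gap then approaches one logical qubit per qudit as $\gamma\to1/2$. Neither nonadditive codeword-stabilized codes nor a subextensive number of non-Clifford gates in the encoder can close the gap. The results concern codes of nonzero rate, and leave open the case $q=2$.
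\end{abstract}

\maketitle

\section{Introduction}

Most of quantum error correction is built on stabilizer codes~\cite{Gottesman}, and most codes are judged by how they perform under depolarizing noise. This noise consists of random Pauli errors, so the two seem well matched. Sommers \textit{et al.}~\cite{Sommers} recently found support for this view. They showed that Haar-random codes on qudits of any dimension lose their information at the hashing bound~\cite{BDSW}, exactly where random stabilizer codes do, and they noted that this absence of any advantage may be surprising. Their result compares typical members of the two classes. It leaves open whether \emph{some} code withstands depolarizing noise better than \emph{every} stabilizer code.

Recent work gives evidence in both directions. At low noise the hashing rate is the quantum capacity, so stabilizer codes are optimal there~\cite{MaoFang,LowNoise}. At high noise, degenerate stabilizer codes exceed the hashing rate~\cite{DSS,SmithSmolin}, and permutation-invariant constructions now exceed the thresholds of the known stabilizer codes~\cite{Agarwal,Ahmed,Gaussianland}. These constructions do not rule out better stabilizer codes. The optimal stabilizer rate is a supremum over codes of unbounded size~\cite{Hamada}, and, as Tomamichel points out, it need not equal the capacity~\cite{Tomamichel}. To separate the two, one needs an upper bound that holds for all stabilizer codes and that some other code violates. We know of no such bound for the depolarizing channel in any dimension.

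Here we prove one for qudits of large dimension $q$. Suppose each qudit is fully randomized with probability $\gamma$. For $0.318\approx\gamma_0<\gamma<1/2$, apart from a discrete set of values, and for $q\geq q_0(\gamma)$, we show that all stabilizer codes fall short of the capacity by at least a constant $c(\gamma)>0$ per qudit (Theorem~\ref{thm:gap}). It follows that, at a suitable fixed rate, there are codes whose threshold is higher than that of any stabilizer code. For large prime $q$ we determine the best stabilizer rate up to a vanishing error at every $\gamma<1/2$. It is the hashing rate (Theorem~\ref{thm:prime}).

The better code is a small modification of the one in Ref.~\cite{Sommers}. There, each spectral band of the decohered state counts the errors of one weight, and its multiplicity contains a binomial factor for the \emph{locations} of the errors. That factor is absent when errors are heralded. We draw a Haar-random code that occupies only $q/r$ of the levels of each qudit, and call it \emph{thinned} by the factor $r$. A randomized qudit often lands outside the occupied levels, and so reveals its location. Above $\gamma_0$ this information is worth more than the lost levels, and there is a unique optimal factor $r_*(\gamma)>1$.

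A stabilizer code can thin a qudit by placing checks on it, but only by an integer factor. The difficulty is to show that checks on many qudits cannot imitate a noninteger factor. We do this by turning heralded errors into unheralded ones gradually. The advantage of a stabilizer code over hashing is then controlled by an integral, whose integrand is maximal only if the rest of the system reduces the uncertainty about each qudit by the factor $r_*$. For heralded errors this reduction is the index of a subgroup. It could leave the integers abruptly if the code sat at one of its own erasure transitions. A convexity argument shows that a nearly optimal code has no such transition at the relevant error rate, and a gap follows that is uniform in the size of the code.

Section~\ref{sec:setup} defines the codes and their rates. Section~\ref{sec:herald} treats heralded errors, which serve as the reference point. Section~\ref{sec:depol} compares thinned Haar-random codes with stabilizer codes under depolarizing noise. Section~\ref{sec:beyond} extends the bounds to two larger classes of codes, and Sec.~\ref{sec:discuss} discusses related work and what remains open. All proofs not given in the main text are in the Supplemental Material.

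\section{Setup}\label{sec:setup}

We use natural logarithms and write $h$ for the binary entropy. A code of dimension $K$ on $N$ qudits has rate $(\ln K)/N$.

The Pauli operators $E_v$ on a qudit are specified by an abelian group $A$ of order $q$. They are labeled by $v\in G=A\times\hat A$ and obey $E_uE_v=\chi(u,v)E_vE_u$. The choice $A=\mathbb{Z}_q$ gives the clock and shift operators. The choice $A=\mathbb{Z}_2^m$ makes each qudit a block of $m$ qubits. Our bounds hold for every $A$. For a subgroup $S\subseteq G^N$, let $S^\perp$ be the group of labels that commute with all of $S$. A stabilizer code is a joint eigenspace of a subgroup $S\subseteq S^\perp$, and has dimension $q^N/|S|$.

Each qudit independently undergoes the channel
\begin{equation}
\mathcal{D}_\gamma(\rho)=\lambda\rho+\gamma\,\Tr(\rho)\,\frac{I}{q},\qquad \lambda\equiv1-\gamma ,
\end{equation}
with $0<\gamma<1/2$. A nontrivial Pauli error has probability $p=(1-q^{-2})\gamma$. We generate the error $e\in G^N$ by putting each site into a set $T$ with probability $\gamma$, and taking $e$ uniformly random on $T$ and zero elsewhere.

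As in Ref.~\cite{Sommers}, the code space of the system $Q$ is maximally entangled with a reference $R$. After the noise, the coherent information is $I_c=\svn(\tilde\rho_Q)-\svn(\tilde\rho_{RQ})$. We call a sequence of codes with $N\to\infty$ \emph{reliable} if some decoders, of any kind, recover the encoded state with entanglement fidelity tending to one. We use two standard facts.

(i) Fidelity at least $1-\varepsilon$ implies $I_c\geq(1-2\varepsilon)\ln K-O(1)$. Hence the limiting rate of a reliable sequence is at most $\limsup I_c/N$~\cite{BKN}.

(ii) Let $R(d)$ be the coherent information of one qudit that is maximally mixed on a subspace $\mathbb{C}^d\subseteq\mathbb{C}^q$. At any rate below $R(d)$, Haar-random subspaces of $(\mathbb{C}^d)^{\otimes N}$ have average optimal fidelity tending to one~\cite{Klesse,HHWY}.

The hashing rate is $\Rh=R(q)=\ln q-H(e_1)$, where $H$ is the Shannon entropy. We compare
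\begin{equation}
\Rt\equiv\max_{d\leq q}R(d),\qquad \Cs\equiv\sup_{N,S}\frac{I_c(S)}{N},
\end{equation}
where the supremum is over all stabilizer codes. By (ii), $\Rt$ is at most the quantum capacity. By (i), no reliable sequence of stabilizer codes has a rate above $\Cs$.

For a stabilizer code, $\tilde\rho_Q$ is a mixture of orthogonal copies of the code space labeled by the syndrome $e+S^\perp$. The state $\tilde\rho_{RQ}$ is a mixture of orthogonal pure states labeled by $e+S$. Therefore~\cite{Hamada}
\begin{equation}\label{eq:Ic}
I_c(S)=\ln\frac{q^N}{|S|}+H(e+S^\perp)-H(e+S).
\end{equation}
Following Refs.~\cite{LyuHe,KF}, we rewrite this as
\begin{align}
I_c(S)/N&=\Rh+\Dd-\Ds,\label{eq:split}\\
N\Dd&\equiv H(e\,|\,e+S),\nonumber\\
N\Ds&\equiv\ln|S|-H(e+S^\perp).\nonumber
\end{align}
Here $\Dd$ is the entropy saved by degeneracy, and $\Ds$ is the price paid for a nonuniform syndrome.

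\section{Heralded error ensemble}\label{sec:herald}

Suppose first that the decoder is told the set $T$. All entropies then reduce to counting. For a set of sites $U$, let $S_U$ be the subgroup of $S$ supported inside $U$. Define
\begin{equation}
g(\theta)\equiv\frac1N\,\E\ln|S_U|,
\end{equation}
where $U$ contains each site independently with probability $\theta$. Conditioning Eq.~\eqref{eq:Ic} on $T$ gives the coherent information per site
\begin{equation}\label{eq:erasure}
(1-2\gamma)\ln q+g(\gamma)-g(\lambda).
\end{equation}

The response of $S_U$ to a single site $i$ is
\begin{equation}\label{eq:index}
n_i(U)\equiv|S_{U\cup\{i\}}|\,/\,|S_{U\setminus\{i\}}|.
\end{equation}
This is the order of the subgroup of $G$ obtained by restricting $S_{U\cup\{i\}}$ to site $i$. So $n_i(U)$ is an \emph{integer dividing $q^2$}, and it cannot decrease as $U$ grows. Differentiating the product measure gives
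\begin{equation}\label{eq:russo}
g'(\theta)=\E\ln n_i(U),
\end{equation}
where the average includes a uniformly random site $i$. Hence $g$ is nondecreasing and convex.

In particular, Eq.~\eqref{eq:erasure} is largest for $S=\{0\}$, where it equals the capacity of the erasure channel~\cite{BDS}. With heralded errors, stabilizer codes lose nothing. Any gap must come from not knowing $T$.

\section{Depolarizing error channel}\label{sec:depol}

\subsection{Thinned Haar-random codes}

For large $q$, the hashing rate is close to the erasure capacity minus the entropy of the locations,
\begin{equation}
R_0\equiv(1-2\gamma)\ln q-h(\gamma).
\end{equation}
Thinning recovers part of this entropy. Diagonalizing the single-qudit states (Sec.~\ref{app:scalar}) gives
\begin{equation}\label{eq:Rd}
0\leq R(d)-R_0-J(q/d)\leq h\!\left(\frac{\gamma}{dq}\right),
\end{equation}
where
\begin{equation}\label{eq:J}
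J(r)=h(\gamma)-(1-2\gamma)\ln r-\Big(\lambda+\frac\gamma r\Big)\,h\Big(\frac{\gamma}{\lambda r+\gamma}\Big).
\end{equation}
The second term is the cost of the unused levels. The third is the entropy of the locations that remain hidden. Note that $J(1)=0$.

On $r>0$, the function $J$ has a unique maximum, at the positive root $r_*$ of
\begin{equation}\label{eq:rstar}
(1-2\gamma)\,r_*=\gamma\ln(1+\lambda r_*/\gamma).
\end{equation}
This root increases continuously with $\gamma$ and diverges at $\gamma=1/2$. It equals one at $\gamma_0=0.3178\ldots$, the solution of $1-2\gamma=\gamma\ln(1/\gamma)$. Therefore, at fixed $\gamma$ and as $q\to\infty$,
\begin{equation}\label{eq:thin}
\Rt=\Rh+\Gamma+o(1),\qquad \Gamma\equiv\max_{r\geq1}J(r).
\end{equation}
The gain $\Gamma$ vanishes for $\gamma\leq\gamma_0$. Above $\gamma_0$ it equals $J(r_*)>0$, and it tends to $\ln2$ as $\gamma\to1/2$. For example, $r_*\approx1.26$ at $\gamma=1/3$, while $r_*\approx12.6$ and $\Gamma\approx0.30$ at $\gamma=0.45$.

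\subsection{Stabilizer codes}

Our main result says that stabilizer codes can match this gain only when $r_*$ is an integer.

\begin{theorem}\label{thm:gap}
Fix $0<\gamma<1/2$. The following hold for every choice of the group $A$.

(a) As $q\to\infty$, $\Cs\leq\Rt+o(1)$. Equality holds up to $o(1)$ if $\gamma\leq\gamma_0$, or if $r_*$ is an integer and $q$ runs over its multiples.

(b) Let $\gamma>\gamma_0$. There are $c>0$ and $q_0$, depending only on $\gamma$, such that
\begin{equation}
\Cs\leq\Rt-c
\end{equation}
for every $q\geq q_0$, unless $r_*$ is an integer dividing $q^2$.
\end{theorem}

Since $r_*$ is strictly increasing, the exceptional noise rates form a discrete subset of $(\gamma_0,1/2)$. For qubit stabilizer codes, $q=2^m$, they are the points with $r_*=2,4,\ldots$, namely $\gamma\approx0.363,\,0.403,\ldots$.

Part (b) is also a statement about thresholds. Fix the rate $\Rt-c/2$. Thinned Haar-random codes of this rate remain reliable slightly beyond $\gamma$, because $R(d)$ is continuous in the noise. No sequence of stabilizer codes of this rate is reliable at $\gamma$.

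The proof compares both terms in Eq.~\eqref{eq:split} with the heralded ensemble. The next three lemmas hold for all $N$ and all $S$. The first says that on large qudits, hiding the locations creates little extra degeneracy.

\begin{lemma}\label{lem:deg}
For $0<\delta\leq\lambda$,
\begin{equation}
\Dd\leq g(\gamma+\delta)+\epsilon_q(\delta),\quad
\epsilon_q(\delta)\equiv q^{-\delta}+\frac{\delta\ln q}{q}.
\end{equation}
\end{lemma}

For the syndrome term we keep $\gamma$ fixed and introduce a second parameter $0<\theta<\lambda$. Set
\begin{equation}\label{eq:M}
J_\theta(r)\equiv J(r)+(\theta-\gamma)\ln r,\quad M(\theta)\equiv\max_{r>0}J_\theta(r).
\end{equation}
The maximizer $r_\theta$ is unique, and is continuous and increasing in $\theta$ (Sec.~\ref{app:scalar}). In particular $M$ is continuous, and $M(\gamma)=\Gamma$ when $\gamma\geq\gamma_0$.

\begin{lemma}\label{lem:syn}
For $0<\theta<\lambda$, we have $g(\theta)-\Ds\leq M(\theta)$.
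\end{lemma}

The same function $J$ thus governs thinned codes and stabilizer codes. In the proof of Lemma~\ref{lem:syn}, its argument is the factor by which observations of the other sites raise the probability of the true symbol at a given site. For heralded observations this factor is the integer $n_i(U)$. That is the source of the gap.

\begin{lemma}\label{lem:rigid}
There is $d_0>0$, depending only on $\gamma$, such that $g(\gamma)-\Ds\leq M(\gamma)-d_0$ whenever $r_*$ is not an integer dividing $q^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\delta=\ln\ln q/\ln q$, so that $\delta\to0$ and $\epsilon_q(\delta)\to0$. All estimates below are uniform in $N$, $S$ and $A$.

(a) For $\gamma\geq\gamma_0$, Lemmas~\ref{lem:deg} and~\ref{lem:syn} give
\[
\Dd-\Ds\leq M(\gamma+\delta)+\epsilon_q(\delta)=\Gamma+o(1).
\]
For $\gamma<\gamma_0$, put $\theta_0=\lambda+\gamma\ln\gamma$. By Eq.~\eqref{eq:rtheta}, $r_{\theta_0}=1>r_\gamma$. So $M(\theta_0)=0$ and $\gamma<\theta_0<\lambda$. Since $g(\gamma+\delta)\leq g(\theta_0+\delta)$, the same lemmas give $\Dd-\Ds\leq o(1)$. The upper bound follows from Eqs.~\eqref{eq:split} and~\eqref{eq:thin}. For equality take $N=1$, with $S=\{0\}$ in the first case and $S$ a subgroup of $\hat A$ of order $r_*$ in the second. These codes have $I_c=R(q)$ and $I_c=R(q/r_*)$.

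(b) Let $s=\delta/(\frac12-\gamma)$, which is below one for large $q$. By convexity, $g(\gamma+\delta)\leq(1-s)g(\gamma)+s\,g(\frac12)$. The three lemmas then give
\begin{align*}
\Dd-\Ds&\leq(1-s)(\Gamma-d_0)+sM(\tfrac12)+\epsilon_q(\delta)\\
&=\Gamma-d_0+o(1).
\end{align*}
By Eqs.~\eqref{eq:split} and~\eqref{eq:thin}, we may take $c=d_0/2$.
\end{proof}

\subsection{Prime dimension}

The constant in Theorem~\ref{thm:gap} comes from a short initial stretch of an interpolation, and it is small. If $q$ has no small prime factors, every nontrivial index $n_i(U)$ is large. Stabilizer codes then obtain essentially none of the gain $\Gamma$.

\begin{theorem}\label{thm:prime}
Let $0<\gamma<1/2$, and let $\ell$ be the smallest prime factor of $q$. If $x\equiv(1-2\gamma)\ln\ell\geq2\ln2$, then
\begin{equation}
0\leq\Cs-\Rh\leq h\Big(\frac{\ln2}{x}\Big)+\epsilon_q\big(\tfrac12-\gamma\big).
\end{equation}
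In particular, at fixed $\gamma$ and as $q\to\infty$ through the primes, $\Cs-\Rh\to0$ and $\Rt-\Cs\to\Gamma$.
\end{theorem}

In this limit, degeneracy gives stabilizer codes no advantage in rate over random ones. Thinning gives up to a full logical qubit per qudit.

The bound is explicit. At $\gamma=0.45$ its right side is below $0.283$ for every prime $q>2^{130}$, while $J(12)>0.300$, so the gap is present for all such primes. The loss can also be a fixed fraction of the rate. At $\gamma=\frac12-3/\ln q$, Theorem~\ref{thm:prime} gives $\Cs\leq5.72$ for large primes $q$, whereas Eq.~\eqref{eq:Rd} with $d=\lceil q/\ln q\rceil$ gives $R(d)\to6$.

\section{Beyond the stabilizer formalism}\label{sec:beyond}

One might hope to close the gap by a modest departure from stabilizer codes. We rule out two such departures. Both statements hold in every dimension and for any independent, identically distributed Pauli noise, with $\Cs$ defined for that noise.

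\subsection{Codeword-stabilized codes}

A codeword-stabilized (CWS) code is spanned by an arbitrary subset of a basis of stabilizer states, namely the joint eigenbasis of a maximal commuting group of Pauli operators~\cite{CWS}. The subset need not be a group. This class contains all stabilizer codes and many of the best known nonadditive codes.

\begin{theorem}\label{thm:cws}
At fixed $q$, every reliable sequence of CWS codes has limiting rate at most $\Cs$.
\end{theorem}

The reason is that two errors which the decoder must treat alike have to act with the same relative phase on almost all basis codewords. By sampling $O(N)$ codewords, we turn this approximate symmetry into an exact stabilizer group at a subextensive cost in entropy.

\subsection{Non-Clifford gates}

Alternatively, one can add arbitrary gates to a Clifford encoder.

\begin{theorem}\label{thm:magic}
Let $k$ logical qudits and $N-k$ qudits in the state $\ket0$ be encoded by a unitary circuit. Suppose the circuit consists of Clifford gates and $t$ other gates, each acting on one qudit. Then
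\begin{equation}
I_c\leq N\Cs+4t\ln q .
\end{equation}
If $A=\mathbb{Z}_2^m$ and each of the $t$ gates acts on one qubit, $\ln q$ can be replaced by $\ln2$.
\end{theorem}

Wherever Theorem~\ref{thm:gap}(b) applies, such an encoder therefore needs a number of non-Clifford gates proportional to $N$ in order to approach the capacity.

\section{Discussion}\label{sec:discuss}

We have shown that the agreement between Haar-random and random stabilizer codes does not extend to the best codes of each kind. For strong noise on large qudits, it pays to spend a few levels of each qudit on locating errors. The optimal number varies continuously with the noise, and stabilizer codes cannot follow it. The obstruction is arithmetic: it comes from the orders of the subgroups of the Pauli group in use. We make no claim that Haar randomness is essential to the better code.

\subsection{Relation to other works}

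Hamada~\cite{Hamada} identified the optimal stabilizer rate with a regularized coherent information, and Tomamichel~\cite{Tomamichel} proved a strong converse for it. The closest work to ours is that of Lyu and He~\cite{LyuHe}. They bound $\Dd$ and $\Ds$ from opposite sides by a common erasure-type quantity, and conclude that $\Cs=\Rh$ for qubits with $p\leq0.1463$. Khodaiemehr and Feng~\cite{KF} prove this equality on a smaller interval. We use the same decomposition and the same kind of intermediate quantity. Those works do not separate $\Cs$ from the capacity. The steps that do so here are Lemma~\ref{lem:rigid} and the proof of Theorem~\ref{thm:prime}, which use the integrality of $n_i(U)$.

For large $q$, Fanizza \textit{et al.}~\cite{FKG} bound the capacity to within an additive constant of the hashing rate. Etxezarreta Martinez \textit{et al.}~\cite{Etx} show that the two agree to leading order in $\ln q$, and suggest that random stabilizer codes are then essentially optimal. Our gap lies in the constant term. Restricting the input to a subspace is an elementary device, and our contribution is the converse.

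Several tools are borrowed from classical coding theory. Replacing one channel by another, site by site, goes back to the comparison of channels by K\"orner and Marton~\cite{KM}; see Ref.~\cite{KH} for a quantitative version. The derivative $g'$ is an EXIT function~\cite{MMU}. Classical group codes can also miss capacity~\cite{Ahlswede,SP}. The sampling step in Theorem~\ref{thm:cws} resembles arguments on approximate duality~\cite{BZ}, and Theorem~\ref{thm:magic} uses the stabilizer nullity of Ref.~\cite{Nullity}.

\subsection{Generalizations}

The main limitation is the size of the qudits. Our error terms decay only as $\ln\ln q/\ln q$, so $q_0$ is very large, and we prove no gap for $q=2$. We also prove no separation between the thresholds of zero-rate codes. That would need a bound on $\Cs$ with no additive error, since a stabilizer code of very small rate could remain reliable closer to $\gamma=1/2$.

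For composite $q$ we have not found the size of the gap. A natural guess is that single-qudit checks are asymptotically optimal, so that $\Cs=\Rh+\max_{r|q}J(r)+o(1)$. Theorem~\ref{thm:prime} confirms this for primes, and Theorem~\ref{thm:gap}(a) confirms it for $\gamma\leq\gamma_0$ and when $r_*$ divides $q$. For blocks of qubits it would mean that the best stabilizer code changes abruptly at an infinite sequence of noise rates, gaining one check per block at each.

\begin{thebibliography}{99}
\bibitem{Gottesman} D. Gottesman, Stabilizer codes and quantum error correction, arXiv:quant-ph/9705052.
\bibitem{Sommers} G. M. Sommers, J. A. Jacoby, Z. Weinstein, D. A. Huse, and S. Gopalakrishnan, Spectral properties and coding transitions of Haar-random quantum codes, arXiv:2510.07396.
\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).
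\bibitem{MaoFang} H. Mao and K. Fang, Quantum capacity of all low-noise channels: exact solution and high orders, arXiv:2612.20522.
\bibitem{LowNoise} Single-letter quantum capacity of low-noise channels, arXiv:2612.22841.
\bibitem{DSS} D. P. DiVincenzo, P. W. Shor, and J. A. Smolin, Phys. Rev. A \textbf{57}, 830 (1998).
\bibitem{SmithSmolin} G. Smith and J. A. Smolin, Phys. Rev. Lett. \textbf{98}, 030501 (2007).
\bibitem{Agarwal} A. Agarwal \textit{et al.}, Enhanced quantum capacity thresholds from symmetry, arXiv:2605.09138.
\bibitem{Ahmed} R. G. Ahmed \textit{et al.}, A depolarizing choir sings in Gaussian harmony, arXiv:2609.39747.
\bibitem{Gaussianland} Quantum capacity of qubit channels in Gaussian-land, arXiv:2612.35474.
\bibitem{Hamada} M. Hamada, IEEE Trans. Inf. Theory \textbf{51}, 4263 (2005).
\bibitem{Tomamichel} M. Tomamichel, A strong converse for stabilizer codes over Pauli channels via the blowing-up lemma, arXiv:2607.23450.
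\bibitem{BKN} H. Barnum, E. Knill, and M. A. Nielsen, IEEE Trans. Inf. Theory \textbf{46}, 1317 (2000).
\bibitem{Klesse} R. Klesse, Phys. Rev. A \textbf{75}, 062315 (2007).
\bibitem{HHWY} P. Hayden, M. Horodecki, A. Winter, and J. Yard, Open Syst. Inf. Dyn. \textbf{15}, 7 (2008).
\bibitem{LyuHe} J. Lyu and G. He, The capacity of CSS and stabilizer codes over Pauli channels, arXiv:2612.20408.
\bibitem{KF} H. Khodaiemehr and C. Feng, On the low-noise quantum capacity of the depolarizing channel, arXiv:2612.27233.
\bibitem{BDS} C. H. Bennett, D. P. DiVincenzo, and J. A. Smolin, Phys. Rev. Lett. \textbf{78}, 3217 (1997).
\bibitem{CWS} A. Cross, G. Smith, J. A. Smolin, and B. Zeng, IEEE Trans. Inf. Theory \textbf{55}, 433 (2009).
\bibitem{FKG} M. Fanizza, F. Kianvash, and V. Giovannetti, Quantum flags, and new bounds on the quantum capacity of the depolarizing channel, arXiv:1911.01977.
\bibitem{Etx} J. Etxezarreta Martinez, A. deMarti iOlius, and P. M. Crespo, The superadditivity effects of quantum capacity decrease with the dimension for qudit depolarizing channels, arXiv:2301.10132.
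\bibitem{KM} J. K\"orner and K. Marton, Comparison of two noisy channels, in \textit{Topics in Information Theory} (North-Holland, 1977).
\bibitem{KH} D. Kougang-Yombi and J. H\k{a}z{\l}a, A quantitative version of more capable channel comparison, arXiv:2401.14214.
\bibitem{MMU} C. M\'easson, A. Montanari, and R. Urbanke, IEEE Trans. Inf. Theory \textbf{54}, 5277 (2008).
\bibitem{Ahlswede} R. Ahlswede, Ann. Math. Statist. \textbf{42}, 224 (1971).
\bibitem{SP} A. G. Sahebi and S. S. Pradhan, On the capacity of Abelian group codes over discrete memoryless channels, arXiv:1102.3243.
\bibitem{BZ} E. Ben-Sasson and N. Zewi, From affine to two-source extractors via approximate duality, in \textit{Proc. 43rd ACM STOC} (2011).
\bibitem{Nullity} M. Beverland, E. Campbell, M. Howard, and V. Kliuchnikov, Quantum Sci. Technol. \textbf{5}, 035009 (2020).
\end{thebibliography}

\clearpage
\onecolumngrid
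\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

The remaining proofs appear in the following order.
\begin{itemize}
\item Section~\ref{app:scalar} collects the properties of $J_\theta$ and computes the rate of thinned codes.
\item Sections~\ref{app:deg}, \ref{app:interp} and~\ref{app:rigid} prove Lemmas~\ref{lem:deg}, \ref{lem:syn} and~\ref{lem:rigid}.
\item Section~\ref{app:prime} proves Theorem~\ref{thm:prime}.
\item Sections~\ref{app:cws} and~\ref{app:magic} prove Theorems~\ref{thm:cws} and~\ref{thm:magic}.
\end{itemize}
For a distribution $P$ on a finite set $\Omega$, we write $D(P)=\ln|\Omega|-H(P)$ for its relative entropy from the uniform distribution $u$. The same notation applies to random variables.

\section{Single-qudit calculations}\label{app:scalar}

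Let $\varphi(r)=(\lambda r+\gamma)\ln(\lambda r+\gamma)$. Expanding the binary entropies in Eq.~\eqref{eq:J} gives
\begin{equation}\label{eq:Jphi}
J_\theta(r)=\theta\ln r-\frac{\varphi(r)-\varphi(0)}{r}-\varphi(0),
\qquad
r^2J_\theta'(r)=\gamma\ln\Big(1+\frac{\lambda r}{\gamma}\Big)-(\lambda-\theta)r .
\end{equation}
For $0<\theta<\lambda$, the last expression is strictly concave in $r$, vanishes at $r=0$ with slope $\theta>0$, and tends to $-\infty$. It therefore has one positive root $r_\theta$. The function $J_\theta$ increases strictly up to $r_\theta$ and decreases strictly afterwards. In terms of $y=\lambda r_\theta/\gamma$, the root satisfies
\begin{equation}\label{eq:rtheta}
\frac{\ln(1+y)}{y}=1-\frac\theta\lambda .
\end{equation}
The left side decreases continuously from $1$ to $0$. Hence $r_\theta$ is continuous and strictly increasing in $\theta$. Setting $\theta=\gamma$ shows likewise that $r_*=y\gamma/\lambda$ increases strictly with $\gamma$ and diverges at $1/2$. Finally, Eq.~\eqref{eq:J} gives $\Gamma\leq h(\gamma)$. Letting $\gamma\to1/2$ at fixed $r$, and then $r\to\infty$, shows that $\Gamma\to\ln2$.

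We will use one identity twice. Let $P$ be any distribution, with density $f=P/u$. Then $D(P)=\E_P\ln f$, and
\[
D(\lambda P+\gamma u)=\E_u\varphi(f)=\varphi(0)+\E_P\frac{\varphi(f)-\varphi(0)}{f}.
\]
By Eq.~\eqref{eq:Jphi},
\begin{equation}\label{eq:key}
\theta D(P)-D(\lambda P+\gamma u)=\E_{X\sim P}\,J_\theta\big(f(X)\big).
\end{equation}

To derive Eq.~\eqref{eq:Rd}, let $r=q/d$, and let $P$ be uniform on $d$ of the $q$ levels. The spectrum of $\tilde\rho_Q$ is $\lambda P+\gamma u$. Equation~\eqref{eq:key} at $\theta=\gamma$ then gives $\svn(\tilde\rho_Q)=\ln q-\gamma\ln r+J(r)$.

The state $\tilde\rho_{RQ}$ is a pure state with weight $\lambda$, plus the maximally mixed state in dimension $dq$ with weight $\gamma$. Let $\tau$ be a bit with $\Prob(\tau=1)=\gamma$. The spectrum of $\tilde\rho_{RQ}$ is the law of a variable $Y$ that equals $0$ when $\tau=0$ and is uniform on $\{0,\ldots,dq-1\}$ when $\tau=1$. So
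\[
\svn(\tilde\rho_{RQ})=h(\gamma)+\gamma\ln(q^2/r)-H(\tau|Y).
\]
Subtracting gives $R(d)=R_0+J(r)+H(\tau|Y)$. The bit $\tau$ differs from the indicator of $Y\neq0$ with probability $\gamma/(dq)$. Hence $0\leq H(\tau|Y)\leq h(\gamma/(dq))$, as claimed.

\section{Degeneracy: proof of Lemma~\ref{lem:deg}}\label{app:deg}

Consider one site first. Let $X$ have any distribution $P$ on $G$, let $Y=X+e_1$, and let $\tau$ indicate whether the site is in $T$. Then $I(X;Y,\tau)=\lambda H(X)$, so $I(X;Y)\geq\lambda H(X)-H(\tau|Y)$.

Guess that $\tau=1$ exactly when $P(Y)<1/q$. If $\tau=0$, then $Y=X$. By Markov's inequality for $-\ln P(X)$, the guess is then wrong with probability at most $H(X)/\ln q$. If $\tau=1$, then $Y$ is uniform on $q^2$ symbols, at most $q$ of which have $P\geq1/q$. The guess is then wrong with probability at most $1/q$. The total error probability $z$ thus obeys $z\leq H(X)/\ln q+1/q$.

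For all $z\in[0,1]$ and $b>0$ we have $h(z)\leq bz+\ln(1+\exp(-b))$. With $b=\delta\ln q$, this gives $H(\tau|Y)\leq h(z)\leq\delta H(X)+\epsilon_q(\delta)$. Hence, for every $P$,
\begin{equation}\label{eq:capable}
I(X;Y)\geq(\lambda-\delta)H(X)-\epsilon_q(\delta).
\end{equation}

Now let $X$ be uniform on $S$, and let $Y=X+e$. Given the coset $e+S$, the vector $Y$ is uniform on that coset and independent of $e$. So $H(X|Y)=H(e|Y)=N\Dd$. Let $Z$ be obtained from $X$ by erasing each symbol independently with probability $\gamma+\delta$. If the erased set is $U$, then $X$ is determined up to a uniform element of $S_U$. So $H(X|Z)=Ng(\gamma+\delta)$.

Put $V_i=(Y_1,\ldots,Y_{i-1},Z_{i+1},\ldots,Z_N)$. Applying Eq.~\eqref{eq:capable} to the law of $X_i$ given $V_i$ yields
\[
H(X|V_i,Y_i)=H(X|V_i)-I(X_i;Y_i|V_i)\leq H(X|V_i)-(\lambda-\delta)H(X_i|V_i)+\epsilon_q(\delta)=H(X|V_i,Z_i)+\epsilon_q(\delta).
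\]
The sum over $i$ telescopes to $H(X|Y)\leq H(X|Z)+N\epsilon_q(\delta)$. \qed

\section{Interpolation: proof of Lemma~\ref{lem:syn}}\label{app:interp}

In this section and the next, $X$ is uniform on $S^\perp$. The vector $X+e$ is uniform on the random coset $e+S^\perp$, and $|S||S^\perp|=q^{2N}$. Therefore
\begin{equation}\label{eq:end1}
D(X+e)=N\Ds .
\end{equation}
The restriction $X_U$ is uniform on a subgroup of $G^U$. The labels in $G^U$ that commute with this subgroup are the elements of $(S^\perp)^\perp=S$ supported in $U$. So the subgroup has index $|S_U|$, and
\begin{equation}\label{eq:end0}
D(X_U)=\ln|S_U|.
\end{equation}
It follows that, for $i\notin U$, the law of $X_i$ given $X_U$ is uniform on $q^2/n_i(U)$ symbols. Its density with respect to $u$, evaluated at the true symbol $X_i$, is exactly $n_i(U)$.

Fix $\theta$. For $t\in[0,1]$, independently assign one of three modes to each site:
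\begin{center}
\begin{tabular}{lll}
mode & probability & observation $Y_i$\\ \hline
noisy & $t$ & $X_i+e_i$\\
clear & $(1-t)\theta$ & $X_i$\\
blank\qquad\qquad & $(1-t)(1-\theta)$\qquad\qquad & an independent uniform symbol
\end{tabular}
\end{center}
The modes are known to the observer. Let $F(t)$ be $D(Y)/N$, computed at fixed modes and then averaged over them. By Eqs.~\eqref{eq:end1} and~\eqref{eq:end0}, $F(0)=g(\theta)$ and $F(1)=\Ds$.

Let $P_i$ be the law of $X_i$ given the modes and observations at all the \emph{other} sites. By the chain rule, $D(Y)$ is a term that does not depend on the mode of site $i$, plus $\E D(\lambda P_i+\gamma u)$, $\E D(P_i)$ or $0$, according as site $i$ is noisy, clear or blank. Differentiating the product measure on the modes gives
\[
F'(t)=\frac1N\sum_{i=1}^N\E\big[D(\lambda P_i+\gamma u)-\theta D(P_i)\big].
\]
Choose $i$ uniformly at random and define
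\begin{equation}
f_t\equiv q^2P_i(X_i).
\end{equation}
Given the other observations, $X_i$ has law $P_i$. So Eq.~\eqref{eq:key} gives $F'(t)=-\E J_\theta(f_t)$. Integrating, we obtain the exact identity
\begin{equation}\label{eq:deficit}
M(\theta)-\big[g(\theta)-\Ds\big]=\int_0^1\E\big[M(\theta)-J_\theta(f_t)\big]\,dt .
\end{equation}
The integrand is nonnegative by the definition of $M$. \qed

\section{Integrality: proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Let $\Lambda\geq0$ be the common value of the two sides of Eq.~\eqref{eq:deficit} at $\theta=\gamma$. We must bound $\Lambda$ from below. Define
\begin{equation}
a=\min_{n\in\{1,2,\ldots\},\ n\neq r_*}\Big|\ln\frac{n}{r_*}\Big|,\qquad
\kappa=\exp(-a/2)-1+\frac a2,\qquad
j=M(\gamma)-\max_\pm J\big(r_*\exp(\pm a/2)\big).
\end{equation}
All three are positive. The shape of $J$ found in Sec.~\ref{app:scalar}, and that of $\xi-1-\ln\xi\geq0$, give
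\begin{align}
|\ln(f/r_*)|\geq a/2&\ \Longrightarrow\ M(\gamma)-J(f)\geq j,\label{eq:j}\\
|\ln\xi|\geq a/2&\ \Longrightarrow\ \xi-1-\ln\xi\geq\kappa.\label{eq:kappa}
\end{align}
Since $r_\theta$ is continuous, we can choose $\eta>0$ so small that $0<\gamma-2\eta$, $\gamma+2\eta<\lambda$, and
\begin{equation}\label{eq:eta}
2\ln\frac{r_{\gamma+2\eta}}{r_{\gamma-2\eta}}\leq\frac\kappa2 .
\end{equation}
The numbers $a,\kappa,j,\eta$ depend only on $\gamma$.

\textit{Step 1: if $\Lambda$ is small, $g'$ has no large jump near $\gamma$.} Let $b=g'(\gamma+\eta)-g'(\gamma-\eta)$. Subtract from $g$ its tangent line at $\gamma$, to get a nonnegative convex function $\tilde g$. Then $\tilde g(\gamma\pm2\eta)\geq\tilde g(\gamma\pm\eta)\pm\eta\,\tilde g'(\gamma\pm\eta)\geq\pm\eta\,\tilde g'(\gamma\pm\eta)$. Adding the two inequalities gives
\[
\eta b\leq g(\gamma+2\eta)+g(\gamma-2\eta)-2g(\gamma).
\]
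Lemma~\ref{lem:syn} gives $g(\gamma\pm2\eta)\leq\Ds+M(\gamma\pm2\eta)$, while $g(\gamma)=\Ds+M(\gamma)-\Lambda$. Also, Eq.~\eqref{eq:M} gives $M(\gamma\pm2\eta)\leq M(\gamma)\pm2\eta\ln r_{\gamma\pm2\eta}$. Combining these with Eq.~\eqref{eq:eta},
\begin{equation}\label{eq:b}
b\leq\frac\kappa2+\frac{2\Lambda}{\eta}.
\end{equation}

\textit{Step 2: for $t\leq\eta$, the variable $f_t$ stays near an integer.} Run the interpolation with $\theta=\gamma$, and fix $t\leq\eta$. Let $U$ be the set of clear sites other than $i$. Let $P_i^-$ be the law of $X_i$ given $X_U$, so that $q^2P_i^-(X_i)=n_i(U)$. Clear sites have density $(1-t)\gamma\geq\gamma-\eta$. By Eq.~\eqref{eq:russo},
\[
\E\ln n_i(U)\geq g'(\gamma-\eta).
\]
On the other hand, $\E\ln f_t=\E D(P_i)$. This can only increase if every noisy site is made clear. The clear sites then have density $t+(1-t)\gamma\leq\gamma+\eta$, so
\[
\E\ln f_t\leq g'(\gamma+\eta).
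\]
Consider the ratio $\xi=n_i(U)/f_t=P_i^-(X_i)/P_i(X_i)$, which is almost surely positive and finite. The last two bounds give $\E[-\ln\xi]\leq b$. Given the other modes and observations, $P_i^-$ is fixed and $X_i$ has law $P_i$, so $\E\xi\leq1$. Therefore $\E[\xi-1-\ln\xi]\leq b$. By Eq.~\eqref{eq:kappa} and Markov's inequality,
\begin{equation}\label{eq:near}
\Prob\big(|\ln\xi|<a/2\big)\geq1-b/\kappa .
\end{equation}

\textit{Step 3: integers are not optimal.} The integer $n_i(U)$ divides $q^2$. By hypothesis it differs from $r_*$, so $|\ln(n_i(U)/r_*)|\geq a$. On the event in Eq.~\eqref{eq:near}, we therefore have $|\ln(f_t/r_*)|\geq a/2$. Keep only $t\leq\eta$ in Eq.~\eqref{eq:deficit}, and use Eqs.~\eqref{eq:j}, \eqref{eq:near} and~\eqref{eq:b}:
\[
\Lambda\geq\eta j\Big(1-\frac b\kappa\Big)\geq\frac{\eta j}{2}-\frac{2j}{\kappa}\Lambda .
\]
Hence $\Lambda\geq d_0\equiv\eta j\kappa/(2\kappa+4j)>0$, for all $N$ and $S$. \qed

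\section{Large prime factors: proof of Theorem~\ref{thm:prime}}\label{app:prime}

The lower bound is attained by $S=\{0\}$. For the upper bound, Lemma~\ref{lem:deg} with $\delta=\frac12-\gamma$ gives $\Dd\leq g(\frac12)+\epsilon_q(\frac12-\gamma)$. It remains to prove
\begin{equation}\label{eq:primegoal}
\Ds\geq g(\tfrac12)-h\Big(\frac{\ln2}{x}\Big).
\end{equation}

For $\theta\leq\lambda$, form $U$ by keeping each site outside $T$ independently with probability $\theta/\lambda$. Then $U$ has density $\theta$, and $e$ vanishes on $U$. The syndrome is the character $\chi(\cdot,e)$ of $S$, and this character is trivial on $S_U$. Given the subgroup $S_U$, the syndrome thus takes at most $|S|/|S_U|$ values. Writing $H(S_U)$ for the entropy of $S_U$ as a random subgroup, we get $H(e+S^\perp)\leq H(S_U)+\E\ln(|S|/|S_U|)$, that is,
\begin{equation}\label{eq:describe}
\Ds\geq g(\theta)-H(S_U)/N .
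\end{equation}

Suppose first that $g(\lambda)-g(\frac12)\geq\ln2$. Take $\theta=\lambda$. Since $H(S_U)\leq H(U)\leq N\ln2$, Eq.~\eqref{eq:describe} gives $\Ds\geq g(\frac12)$.

Otherwise, convexity gives $g'(\frac12)\leq\ln2/(\lambda-\frac12)=2\ln2/(1-2\gamma)$. Take $\theta=\frac12$, and let $W\subseteq U$ be the set of sites on which some element of $S_U$ is nonzero. Then $S_U=S_W$, so $W$ determines $S_U$. A site $i$ lies in $W$ exactly when $i\in U$ and $n_i(U)>1$, and these two events are independent. Since $n_i(U)$ divides $q^2$, the second event forces $n_i(U)\geq\ell$. By Eq.~\eqref{eq:russo},
\[
\frac{\E|W|}{N}=\frac12\,\Prob\big(n_i(U)>1\big)\leq\frac{g'(\frac12)}{2\ln\ell}\leq\frac{\ln2}{x}\leq\frac12 .
\]
Subadditivity of entropy and concavity of $h$ now give $H(S_U)\leq H(W)\leq Nh(\ln2/x)$. So Eq.~\eqref{eq:primegoal} holds in this case too. The limits in the theorem follow from the bound and Eq.~\eqref{eq:thin}. \qed

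\section{Codeword-stabilized codes: proof of Theorem~\ref{thm:cws}}\label{app:cws}

Let $L=L^\perp\subseteq G^N$, so that $|L|=q^N$. Label its joint eigenvectors by the characters $c$ of $L$. For $s\in L$ we then have $E_s\ket c=\zeta_s\,c(s)\ket c$, with a phase $\zeta_s$ that does not depend on $c$. The code is spanned by $K$ of these vectors. Below, $c,c',c_0,c_1,\ldots$ are independent uniform choices among these $K$ labels.

An error $e$ maps $\ket c$ to a multiple of $\ket{c\sigma}$, where $\sigma=\chi(\cdot,e)|_L$ carries the same information as $e+L$. So $\svn(\tilde\rho_Q)=H(c\sigma)$. Errors with different $\sigma$ produce orthogonal states of $RQ$, so $\svn(\tilde\rho_{RQ})\geq H(\sigma)$.

For any subgroup $S\subseteq L$, a character of $S$ has $q^N/|S|$ extensions to $L$. Therefore
\[
H(c\sigma)\leq\ln\frac{q^N}{|S|}+H(c|_S)+H(e+S^\perp),\qquad H(\sigma)=H(e+S)-H(e+S\,|\,\sigma),
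\]
where $c|_S$ is the restriction of $c$ to $S$. Comparing with Eq.~\eqref{eq:Ic}, the CWS code obeys
\begin{equation}\label{eq:cwsbound}
I_c\leq N\Cs+H(c|_S)+H(e+S\,|\,\sigma).
\end{equation}
We will find $S$ for which the last two terms are $o(N)$.

\textit{Reliability forces nearly constant phases.} Let the decoder have Kraus operators $R_l$ and fidelity at least $1-\varepsilon$. For each $\sigma$, fix an error $e_\sigma$ that produces it, and write $e=e_\sigma+s$ with $s\in L$. Identify the logical space with the code space. The restrictions $B_l$ of $R_lE_{e_\sigma}$ to the code space are $K\times K$ matrices with $\sum_lB_l^\dagger B_l=I$.

Define vectors $\phi_s$ and $\beta_l$ in $\mathbb{C}^K$, with entries $c(s)/\sqrt K$ and $\overline{(B_l)_{cc}}/\sqrt K$ respectively. Then $\sum_l\|\beta_l\|^2\leq1$. With $\omega_\sigma=\E[\phi_s\phi_s^\dagger\,|\,\sigma]$, the fidelity conditioned on $\sigma$ is
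\[
F_\sigma=\sum_l\beta_l^\dagger\omega_\sigma\beta_l\leq\|\omega_\sigma\|\leq(\Tr\,\omega_\sigma^2)^{1/2}.
\]
Let $e'$ be a copy of $e$ that is conditionally independent of it given $\sigma$. Then $e-e'\in L$, and $\Tr\,\omega_\sigma^2=\E[(c/c')(e-e')\,|\,\sigma]$. By Jensen's inequality, $\E[(c/c')(e-e')]\geq(1-\varepsilon)^2\geq1-2\varepsilon$.

The quantity being averaged is a $q$th root of unity. If it is not $1$, its real part is at most $1-8/q^2$. Hence
\begin{equation}\label{eq:phase}
\Prob\big[(c/c')(e-e')\neq1\big]\leq\varepsilon'\equiv q^2\varepsilon/4 .
\end{equation}
Along a reliable sequence we may assume $\varepsilon'\leq1/2$.

\textit{Sampling a stabilizer group.} For $n\geq0$, define
\[
S_n=\{s\in L:\ c_0(s)=c_1(s)=\cdots=c_n(s)\}.
\]
This decreasing chain of subgroups has at most $N\log_2q$ strict steps. The probability of a strict step from $S_n$ to $S_{n+1}$ is $\pi_n=\Prob[c|_{S_n}\neq c_0|_{S_n}]$, which is nonincreasing in $n$. So $\pi_n\leq N\log_2q/(n+1)$. Averaging over the samples,
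\[
\E H(c|_{S_n})\leq\ln2+\pi_nN\ln q .
\]
For fixed samples, the coset $e+S_n$ is determined by $e'$ together with the $n$ roots of unity $(c_l/c_0)(e-e')$, $1\leq l\leq n$. Also, $H(e+S_n|\sigma)=H(e+S_n|\sigma,e')$ by conditional independence. Equation~\eqref{eq:phase}, Fano's inequality and concavity then give
\[
\E H(e+S_n\,|\,\sigma)\leq n\,[h(\varepsilon')+\varepsilon'\ln q].
\]
Take $n=\mu N$ for a fixed positive integer $\mu$, and average Eq.~\eqref{eq:cwsbound} over $S=S_n$:
\[
\frac{I_c}{N}\leq\Cs+\frac{\ln2}{N}+\frac{(\ln q)(\log_2q)}{\mu}+\mu\,[h(\varepsilon')+\varepsilon'\ln q].
\]
Let $N\to\infty$, so that $\varepsilon'\to0$, and then let $\mu\to\infty$. Fact (i) of Sec.~\ref{sec:setup} completes the proof. \qed

\section{Non-Clifford gates: proof of Theorem~\ref{thm:magic}}\label{app:magic}

Let $\Sigma\subseteq G^{N+k}$ be the group of Pauli labels on $RQ$ that have the current state as an eigenvector. Before the circuit, $|\Sigma|=q^{N+k}$. A Clifford gate does not change $|\Sigma|$. Any gate on one qudit preserves the elements of $\Sigma$ that are trivial on that qudit, so it reduces $|\Sigma|$ by a factor of at most $q^2$. For the encoded state $\Psi$, therefore,
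\[
|\Sigma^\perp/\Sigma|=\big(q^{N+k}/|\Sigma|\big)^2\leq q^{4t}.
\]
For single-qubit gates the same argument gives $2^{4t}$.

Average $\Psi$ over conjugation by representatives of $\Sigma^\perp/\Sigma$. This removes every Pauli component outside $\Sigma$, and leaves the maximally mixed state $\bar\rho$ on a joint eigenspace of $\Sigma$. Pauli conjugations act separately on $R$ and $Q$ and commute with the noise. After the noise, all terms in the average thus have the same entropies on $Q$ and on $RQ$.

Mixing cannot lower the entropy on $Q$, and it raises the entropy on $RQ$ by at most $\ln|\Sigma^\perp/\Sigma|$. Hence
\[
I_c(\Psi)\leq I_c(\bar\rho)+\ln|\Sigma^\perp/\Sigma| .
\]
Extend $\Sigma$ to a maximal commuting group. This writes $\bar\rho$ as a mixture of pure stabilizer states of $RQ$. The marginal of each on $Q$ is maximally mixed on a stabilizer code, so each has $I_c\leq N\Cs$. Coherent information is convex in the joint state, because conditional entropy is concave. Therefore $I_c(\bar\rho)\leq N\Cs$. \qed

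\end{document}
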